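# Combining Linear Existential Rules and Transitivity: Path Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ontologies made of constant-free linear existential rules and transitivity rules. Baget, Bienvenu, Mugnier and Rocher proved entailment decidable for atomic queries, and for conjunctive queries under a safety condition on the rules. We prove decidability for a recursive query language, the unions of conjunctive two-way regular path queries, with no safety condition and no bound on arity. Each such query has a rewriting in positive existential logic with transitive closure, and the data complexity is NL-complete. The same holds when transitivity is replaced by any subword-closed set of role chain inclusions, provided that no linear rule repeats a variable in its body. Decidability is preserved when a bounded-treewidth rule set feeds these rules without depending on them. By contrast, one level of nesting in path expressions causes undecidability, already for a fixed knowledge base. We obtain the rewritings non-constructively, and we give no upper bound on combined complexity.

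## 1 Introduction

In ontology-based data access, a query is evaluated against all models of a knowledge base (KB), which consists of facts and an ontology. Existential rules are a common ontology language, since they can assert the existence of unknown individuals and use predicates of any arity. Entailment of conjunctive queries (CQs) is undecidable for arbitrary rules. Most decidable classes rely either on universal models of bounded treewidth or on finite rewritings into unions of CQs [2]. Linear rules, whose body is a single atom, have both properties.

Transitivity destroys both, and adding it to guarded rules leads to undecidability [11]. Amarilli et al. [1] recover decidability when transitive predicates are not used as guards. This excludes a linear rule such as $p(x,y)\to\exists z\,r(x,y,z)$ with $p$ transitive. Baget, Bienvenu, Mugnier and Rocher [3] allow such rules. They show that entailment over *linear+trans* KBs is decidable, in ExpTime, and NL-complete in data complexity, for atomic CQs and for CQs over *safe* rule sets. A recent preprint of Feier, Gogacz and Murlak [9] gives an Ackermannian lower bound for CQs without safety, but no decision procedure.

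A separate line of work adds recursion to the query. Conjunctive two-way regular path queries (CRPQs) are decidable under linear and guarded rules [4], and more generally for theories with countermodels of finite width [10]. These results do not cover transitivity rules. It is not enough to replace a transitive predicate $p$ by $p^+$ in the query, because atoms derived by transitivity trigger further existential rules. On an infinite $p$-path, the rule above creates a new element for every pair of points, and other rules may start new transitive paths from these elements.

In this paper, we allow both kinds of recursion together, and we make three contributions. First, we locate a limit: path queries with one level of nested tests are undecidable over a fixed linear+trans KB (Theorem 1). Second, we show that every union of CRPQs has a rewriting in positive existential logic with transitive closure, with respect to every linear+trans rule set (Theorem 2). This also holds for *hereditary* rule sets, which combine subword-closed role chain inclusions with linear rules that repeat no body variable. The key tool is a regularity theorem for string rewriting (Proposition 1). Third, we deduce that entailment is decidable for both classes, even on top of a bounded-treewidth rule set (Theorem 3). Without that additional layer, it is NL-complete in data complexity (Theorem 4). Thus the decidability and data complexity results of [3], and those of [4] for linear rules, become special cases of one statement. The longer proofs are in the appendix.

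## 2 Preliminaries

**Rules.** The vocabulary is finite and predicates have positive arity. An *instance* is a nonempty countable set of atoms, whose terms are regarded as constants. A *fact base* is a finite instance. A *homomorphism* is any map on terms that preserves atoms.

In a *rule* $B\to H$, the body $B$ and head $H$ are conjunctions of atoms without constants, and variables occurring only in $H$ are existential. A *model* of a finite rule set $\mathcal R$ is an instance satisfying its rules. We write $I,\mathcal R\models\varphi$ if $\varphi$ holds in all models of $\mathcal R$, finite or infinite, that contain $I$. The oblivious *chase* $ch(I)$ is such a model, and every homomorphism from $I$ to a model of $\mathcal R$ extends to $ch(I)$ [7]. In particular, an entailment $\alpha,\mathcal R\models\beta$ between atoms remains true under any substitution of terms. We call this *instantiation*.

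A rule is *linear* if its body is one atom. A *linear+trans* set consists of linear rules and rules $p(x,y)\wedge p(y,z)\to p(x,z)$. Such a predicate $p$ is *transitive*, and so are its atoms. A rule set is *bts* if, with any fact base, it has a model of finite treewidth satisfying only the entailed CQs.

A *role* is a binary predicate $r$ or its inverse $r^-$, where $r^-(s,t)$ stands for $r(t,s)$. For roles $r_1,\dots,r_n,r$, the *chain rule* $r_1\cdots r_n\sqsubseteq r$ is
$$r_1(x_0,x_1)\wedge\dots\wedge r_n(x_{n-1},x_n)\to r(x_0,x_n).$$
A *subword* of a word is obtained by deleting any of its letters. A rule set is *hereditary* if:

- it consists of chain rules and of linear rules with no repeated variable in the body;
- whenever it contains a chain rule $u\sqsubseteq r$, it contains $u'\sqsubseteq r$ for each nonempty subword $u'\neq r$ of $u$.

Transitivity rules meet the second condition. So does the pair $\mathit{partOf}\cdot\mathit{locatedIn}\sqsubseteq\mathit{locatedIn}$ and $\mathit{partOf}\sqsubseteq\mathit{locatedIn}$. We call a rule set *tame* if it is linear+trans or hereditary.

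**Queries.** A *CRPQ* is an existentially closed conjunction of ordinary atoms and *path atoms* $L(s,t)$, where $L$ is a regular language of role words. A path atom holds if some path from $s$ to $t$, not necessarily simple, has its label in $L$. A *UCRPQ* is a finite disjunction of CRPQs. Constants of the query are assumed to occur in the fact base.

*Regular formulas* are built from atoms and equalities with $\wedge$, $\vee$, $\exists$, and the transitive closure $\varphi^+$ of formulas $\varphi(x,y)$ with no other free variable. They are the regular queries of [15], over predicates of any arity, and they include UCRPQs. They translate into monadic second-order logic (MSO). Unfolding its closures and disjunctions turns a regular sentence into a possibly infinite union of CQs, whose treewidth is bounded by a number computable from the sentence.

We use Higman's lemma [12] in the following form.

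**Lemma 1.** *Let $\Gamma$ be a finite alphabet. Every subword-closed language over $\Gamma$ is regular. Every subset of $(\Gamma^*)^k$ closed under componentwise subwords is a finite union of products of nonempty subword-closed languages.*

*Proof.* By Higman's lemma, the complement has finitely many minimal elements. A tuple belongs to the set iff, for each minimal element, some component of the tuple avoids the corresponding subword. Avoiding a given subword is a regular, subword-closed condition. Distributing conjunction over disjunction gives both claims. ∎

## 3 Combining Nested Paths and Transitivity

Nested path expressions [5] can test a property of the current element before moving on. We need only the simplest *tests* $[r.A]$, which lead from $z$ to $z$ when $\exists x\,(r(z,x)\wedge A(x))$ holds.

**Theorem 1.** *There is a fixed linear+trans KB over which entailment of queries $\exists z\,L(z_0,z)$ is undecidable, where $z_0$ is a constant and $L$ is a regular language over binary predicates and tests.*

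*Proof.* Consider machines with a finite control and two stacks, over disjoint alphabets $\Sigma_1\ni\bot_1$ and $\Sigma_2\ni\bot_2$. Stack $i$ initially contains its bottom symbol $\bot_i$, which is never pushed or popped. A move depends on the state and on both top symbols. It pushes on one stack a symbol different from the top of that stack, and it either pops the other stack or leaves it unchanged.

For suitable fixed alphabets, these machines simulate all Turing machines with a binary, initially blank tape. The stacks hold the two halves of the tape, and each tape symbol carries the parity of its position. (Parities serve a similar purpose in [9].) Hence halting is undecidable.

The facts are $\mathit{conf}(z_0,c_1,c_2)$, $A_{\bot_1}(c_1)$ and $A_{\bot_2}(c_2)$. Each symbol $\sigma$ has a transitive predicate $p_\sigma$. For $\{i,j\}=\{1,2\}$, $\sigma\in\Sigma_i$ and $\tau\in\Sigma_j$, the linear rules are
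$$\begin{aligned}
\mathit{conf}(z,x_1,x_2)&\to \mathit{top}_1(z,x_1)\wedge \mathit{top}_2(z,x_2),\\
\mathit{conf}(z,x_1,x_2)&\to n_{\sigma\tau}(z,w)\wedge A_\tau(w)\wedge p_\tau(x_j,w)\wedge p_\sigma(x_i,w),\\
p_\sigma(x_i,x_j)&\to \mathit{conf}(z,x_1,x_2)\wedge b(x_j,z).
\end{aligned}$$
An element $w$ created by the second rule has *symbol* $\tau$ and *parent* $x_j$. Apart from consequences of transitivity, the only transitive atoms entering $w$ are the two created with it. None enters $c_1$ or $c_2$.

The constant $c_i$ *represents* the content $\bot_i$ of stack $i$. An element with symbol $\sigma\in\Sigma_i\setminus\{\bot_i\}$ represents $s\sigma$ if its parent represents a content $s$ of stack $i$ whose top is not $\sigma$. The parent then has no incoming $p_\sigma$-atom, so it is the only $p_\sigma$-predecessor of that element.

Suppose that $\mathit{conf}(z,x_1,x_2)$ is in the chase, where $x_1,x_2$ represent contents of stacks 1 and 2. Let $\sigma$ be the top of stack $i$, and let $\tau$ be a symbol that may be pushed on stack $j$. Then $n_{\sigma\tau}$ leads from $z$ to a unique $w$, which represents the result of the push. From $w$, the role $b$ leads exactly to the following elements:

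- one whose $i$-th top is $x_i$ and whose $j$-th top is $w$;
- if $\sigma\ne\bot_i$, one whose $i$-th top is the parent of $x_i$ and whose $j$-th top is $w$;
- those created from $p_\tau$-atoms entering $w$, whose $i$-th top is $w$.

A test $[\mathit{top}_i.A_{\sigma'}]$ with $\sigma'\in\Sigma_i$ rejects the third kind. If $\sigma'=\sigma$, it selects the first. Otherwise it selects the second, and succeeds iff popping uncovers $\sigma'$. So the word $n_{\sigma\tau}\,b\,[\mathit{top}_i.A_{\sigma'}]$ performs one move exactly.

Let $L$ be given by an automaton that stores the state and both top symbols, reads these words according to the moves of the machine, and accepts in halting states. The query holds in the chase iff the machine halts. ∎

Each test can be defined by a non-recursive guarded rule $r(z,x)\wedge A(x)\to t(z,z)$. Placing such rules above a linear+trans set therefore makes ordinary path queries undecidable. We now show that without them, and without nesting, the problem is decidable.

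## 4 Linear Rules, Transitivity and Path Queries

Fix a tame set $\mathcal R$ and a UCRPQ $Q$. We may assume that $Q$ has no constants and only path atoms:

- A constant $c$ is replaced by a variable $x_c$ and an atom $k_c(x_c,x_c)$, and the fact $k_c(c,c)$ is added.
- An ordinary atom $r(t_1,\dots,t_n)$ is replaced by $\bigwedge_i r_i(z,t_i)$ with $z$ fresh, and the rule $r(x_1,\dots,x_n)\to\bigwedge_i r_i(z,x_i)$ is added.

The predicates $k_c$ and $r_i$ are fresh, so entailment and tameness are preserved. A rewriting of the new query gives one of the old query, by replacing $k_c(s,t)$ with $s=c\wedge t=c$ and $r_i$-atoms with false.

A union holds in the chase iff one of its members does. Until Section 7, we thus take $Q$ to be a single CRPQ, with $m\geq1$ atoms whose languages are $L_1,\dots,L_m$.

### 4.1 Framework

A *basic letter* is a set of atoms over two variables $x,y$, chosen as follows. Each role $r$ is identified with the basic letter $\{r(x,y)\}$. In the hereditary case there are no others. In the linear+trans case, let $T$ be the set of transitive predicates and their inverses. For $S,\pi\in T$, write $S\le\pi$ if $S(x,y),\mathcal R\models\pi(x,y)$. We add the basic letters
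$$S_\Pi=\{S(x,y)\}\cup\{\pi(y,x)\mid\pi\in\Pi\}\qquad(S\in T,\ \Pi\subseteq\{\pi\in T\mid S\le\pi\}).$$
They record the cycles on which an $S$-atom lies, which matters for rules with a body such as $p(x,x)$.

Exchanging $x$ and $y$ turns a basic letter $a$ into its inverse $a^-$. The alphabet $\Gamma$ consists of the basic letters and one further self-inverse letter $\langle a\rangle$ for each basic $a$.

A *graph* has directed edges labelled in $\Gamma$, and every edge $a(s,t)$ comes with $a^-(t,s)$. The graph $gr(I)$ of an instance $I$ has the terms of $I$ as vertices. For basic $a$, it has the edges $a(s,t)$ and $\langle a\rangle(s,s)$ whenever $x\mapsto s$, $y\mapsto t$ maps $a$ into $I$. Homomorphisms of instances are homomorphisms of their graphs, and $I\models Q$ iff $gr(I)\models Q$.

A word $u$ *implies* a word $v$ if, in the graph of every model of $\mathcal R$, any pair joined by a $u$-path is also joined by a $v$-path. For $a\in\Gamma$ and $u\in\Gamma^+$, we define two kinds of string rewriting rules:

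- $a\Rightarrow u$ is a *split* if every nonempty subword of $u$ implies $a$;
- $u\Rightarrow a$ is a *merge* if $a$ implies $u$.

If $v\Rightarrow^*w$, then $w$ implies $v$.

**Example 1.** If $p$ is transitive, then $p\Rightarrow pp$ is a split. The rule $s(x,y)\to p(x,z)\wedge q(z,y)$ yields the merges $pq\Rightarrow s$ and $pp^-\Rightarrow\langle s\rangle$.

For a basic letter $a$, let $G_a=ch(a)$. We call $x$ and $y$ its *ports*. Forward chaining will be simulated by two kinds of *steps* on a graph $K$:

- A *shortcut step* adds any set of edges $a(s,t)$, with their inverses, such that $K$ has a $u$-path from $s$ to $t$ for some split $a\Rightarrow u$.
- A *graft* requires edges $a(s,t)$, $\langle a\rangle(s,s)$ and $\langle a^-\rangle(t,t)$ in $K$, with $a$ basic. It adds $\phi(gr(G_a))$, where $\phi$ maps $x$ to $s$, $y$ to $t$, and the other vertices to distinct fresh vertices.

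### 4.2 Overview of the Construction

**Step 1.** Close each $L_i$ under splits and merges. The result is regular (Section 5.1).

**Step 2.** Derive a UCRPQ $\Phi$ over $\Gamma$ that holds in $K$ whenever $Q$ holds after finitely many steps from $K$, and that implies $Q$ in models of $\mathcal R$ (Section 5.2).

**Step 3.** Associate a starting graph $K_{\mathcal F}$ with each fact base $\mathcal F$, and turn $\Phi$ into a regular sentence evaluated on $\mathcal F$ (Section 6).

These steps use Lemma 1 non-constructively. The decision procedure of Section 7 needs only the existence of the final sentence.

## 5 The Two Kinds of Rewriting

As with the internal and external rewriting of [3], we separate what happens inside one path from what happens where paths meet.

### 5.1 Rewriting Inside a Path

Let $desc(L)$ be the set of words $w$ such that $v\Rightarrow^*w$ for some $v\in L$.

**Proposition 1.** *Consider a possibly infinite string rewriting system over a finite alphabet, made of rules $u\Rightarrow a$ and $a\Rightarrow u$, where $a$ is a letter and $u$ is nonempty. Suppose that with each rule $a\Rightarrow u$ it contains $a\Rightarrow u'$ for every nonempty subword $u'$ of $u$. Then $desc(L)$ is regular for every regular $L$.*

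For merges alone, this is the classical theorem on monadic systems [6]. The subword condition cannot be dropped, as the rule $a\Rightarrow bac$ shows. Lemma 1 does not apply directly, since $desc(L)$ need not be subword-closed: a path query may require arbitrarily many edges. The proof cuts each derivation into a sequence of regions and applies Lemma 1 to each region.

### 5.2 Rewriting at the Query Variables

Let $\mathcal L$ be the set of quotients $u^{-1}Xv^{-1}=\{w\mid uwv\in X\}$, where $u,v\in\Gamma^*$ and $X$ is one of the languages $desc(L_i)$. By Proposition 1, $\mathcal L$ is a finite set of regular languages. It is closed under quotients, and each member is closed under $\Rightarrow$.

A *network* is a CRPQ over $\Gamma$ in which some variables are *marked*. We view it as an undirected multigraph with one edge per atom. It has *long* edges $X(z,z')$ with $X\in\mathcal L$, and *short* edges $a(z,z')$ with $a\in\Gamma$.

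An *anchor* is a marked variable or an end of a long edge. A short edge is *loose* if neither end is an anchor. A *lax match* is defined like a match, except that a loose edge is also satisfied when its two ends have the same image. A network is *valid* if:

- **(N1)** it has at most $m$ long edges and marked variables in total;
- **(N2)** each connected component contains an anchor;
- **(N3)** the number of edges minus the number of variables is at most $m$;
- **(N4)** every model $M$ of $\mathcal R$ such that the network has a lax match in $gr(M)$ satisfies $Q$.

Replacing each $L_i$ in $Q$ by $desc(L_i)$ gives a valid network, which matches every graph that satisfies $Q$.

**Proposition 2.** *Let $K'$ be obtained from $K$ by one step. If some valid network matches $K'$, then some valid network matches $K$.*

Valid networks can be arbitrarily large, but they have a finite description.

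**Proposition 3.** *There is a UCRPQ $\Phi$ over $\Gamma$ such that (a) every graph matched by a valid network satisfies $\Phi$, and (b) every model $M$ of $\mathcal R$ with $gr(M)\models\Phi$ satisfies $Q$.*

## 6 Soundness and Completeness

Let $\mathcal F$ be a fact base. In the hereditary case, put $\mathcal F^*=\mathcal F$. In the linear+trans case, obtain $\mathcal F^*$ by adding all entailed transitive atoms over the terms of $\mathcal F$.

For $\alpha\in\mathcal F^*$, let $G_\alpha$ be the chase of the restriction of $\mathcal F^*$ to the terms of $\alpha$. Distinct atoms use disjoint sets of fresh elements. This is a variant of the usual treatment of guarded atoms [7]. Put
$$K_{\mathcal F}=\bigcup_{\alpha\in\mathcal F^*}gr(G_\alpha).$$

**Proposition 4.** *Each relation of $\mathcal F^*$ is defined in $\mathcal F$ by a regular formula independent of $\mathcal F$. If $\mathcal F,\mathcal R\models Q$, then finitely many steps lead from $K_{\mathcal F}$ to a graph satisfying $Q$.*

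**Theorem 2.** *For every linear+trans or hereditary rule set $\mathcal R$ and every UCRPQ $Q$, there is a regular sentence $\Psi$ such that, for all fact bases $\mathcal F$,*
$$\mathcal F,\mathcal R\models Q\quad\text{iff}\quad\mathcal F\models\Psi.$$

*Proof.* We cut paths at the terms of $\mathcal F$, as in [4]. Take $\Phi$ from Proposition 3, and fix disjoint automata for its languages. Let $N$ bound the number of variables in a disjunct of $\Phi$, and let $\rho$ be the maximal arity.

A *type* is an instance $\tau$ whose terms $\vec z$ are among $z_1,\dots,z_\rho$. By Proposition 4, a regular formula $\tau^*(\vec z)$ says that the atoms of $\tau$ hold in $\mathcal F^*$. For states $q,q'$, let $\mathit{step}_{qq'}(s,t)$ be the disjunction of the formulas
$$\exists\vec z\,(\tau^*(\vec z)\wedge s=z_i\wedge t=z_j)$$
such that $gr(ch(\tau))$ has a path from $z_i$ to $z_j$ whose label leads from $q$ to $q'$.

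Let $\mathit{reach}_{qq'}$ be the union of all compositions $\mathit{step}_{qq_1}\circ\mathit{step}_{q_1q_2}\circ\dots\circ\mathit{step}_{q_nq'}$ ($n\ge0$), together with equality when $q=q'$. By Kleene's theorem, it is expressed by a regular formula. It has two properties.

1. If a path of $K_{\mathcal F}$ between terms $c,d$ of $\mathcal F$ leads from $q$ to $q'$, then $\mathcal F\models\mathit{reach}_{qq'}(c,d)$. Indeed, between consecutive terms of $\mathcal F$, the path stays in one $gr(G_\alpha)$.
2. If $\mathcal F\models\mathit{reach}_{qq'}(c,d)$, then such a path exists in the graph of every model of $(\mathcal F,\mathcal R)$. Indeed, an assignment satisfying $\tau^*$ extends to a homomorphism from $ch(\tau)$ to that model.

Consider the existential closures of conjunctions of formulas $\tau^*$ and $\mathit{reach}_{qq'}$, applied to at most $N\rho$ variables. There are finitely many, up to renaming and repetition. Call one *sound* if every fact base $\mathcal F'$ satisfying it has $\mathcal F',\mathcal R\models Q$. Let $\Psi$ be the disjunction of the sound ones. Then $\mathcal F\models\Psi$ implies $\mathcal F,\mathcal R\models Q$.

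Conversely, suppose $\mathcal F,\mathcal R\models Q$. By Propositions 4, 2 and 3(a), a disjunct of $\Phi$ has a match in $K_{\mathcal F}$. For each of its variables, choose $\alpha$ such that $G_\alpha$ contains the image of that variable. Let $D$ be the set of terms of the chosen atoms, so $|D|\le N\rho$. Let $\psi$ be the existential closure of the conjunction of all formulas $\tau^*$ and $\mathit{reach}_{qq'}$ true in $\mathcal F$ of elements of $D$. Then $\mathcal F\models\psi$, and it remains to show that $\psi$ is sound.

Suppose that $\mathcal F'$ satisfies $\psi$ under an assignment $h$ of $D$, and let $M$ be a model of $(\mathcal F',\mathcal R)$. The chosen $G_\alpha$ overlap only in $D$, so $h$ extends to a homomorphism from their union to $M$. Consider a path of the match.

- If it contains no term of $\mathcal F$, it lies in a chosen $gr(G_\alpha)$, and $h$ maps it into $gr(M)$.
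- Otherwise, its first and last terms from $\mathcal F$ belong to $D$. The portions before the first and after the last are mapped by $h$. By properties 1 and 2, the middle portion can be replaced by a path of $gr(M)$ with the same initial and final automaton states.

Thus $gr(M)\models\Phi$, and $M\models Q$ by Proposition 3(b). ∎

## 7 Decidability and Complexity

We search for an inductive invariant that excludes the query, a method that goes back to Pachl's work on channel systems [14]. We use the following theorem of Courcelle [8]: given an MSO sentence and an integer $k$, it is decidable whether the sentence has a finite model of treewidth at most $k$, and likewise for countable models.

A constant-free regular sentence $\Psi$ is *invariant* under $\mathcal R$ if $I'\models\Psi$ implies $I\models\Psi$ whenever $I'$ results from a finite instance $I$ by one rule application.

**Lemma 2.** *Invariance is decidable.*

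*Proof.* Suppose that it fails for a rule $B\to H$. Then $h(B)\subseteq I$ and $I\not\models\Psi$, while $I\cup h(H)\models\Psi$, where $h$ sends the existential variables to distinct fresh terms. Let $g$ map an unfolding $E$ of $\Psi$ into $I\cup h(H)$, and let $D$ be the set of terms of $h(B\cup H)$. Obtain $E'$ from $E$ by replacing each variable that $g$ sends into $D$ by its image. Put
$$I_0=(E'\setminus h(H))\cup h(B).$$

Extend $g$ by the identity on $D$. An atom of $E'$ that is mapped into $h(H)$ already belongs to $h(H)$. Hence $g$ maps $I_0$ into $I$, so $I_0\not\models\Psi$ and the fresh terms do not occur in $I_0$. On the other hand, $I_0\cup h(H)$ contains $E'$ and satisfies $\Psi$. Its treewidth exceeds that of $E$ by at most $|D|$.

So if there is a counterexample, there is one of computably bounded treewidth. With two copies of each predicate, one for the instance before the rule application and one for the instance after it, being a counterexample is an MSO property. ∎

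The next theorem includes a lower layer $\mathcal R_0$, in the style of the layered rule sets of [2, 10]. This layer may be empty, or any guarded or Datalog set, for example.

**Theorem 3.** *UCRPQ entailment is decidable over linear+trans KBs and over hereditary KBs. More generally, $\mathcal F,\mathcal R_0\cup\mathcal R\models Q$ is decidable for UCRPQs $Q$ when $\mathcal R$ is tame, $\mathcal R_0$ is bts, and no predicate in a head of $\mathcal R$ occurs in a body of $\mathcal R_0$.*

*Proof.* Remove constants from $Q$ as in Section 4. Entailment is semi-decidable by running the chase.

A *certificate* of non-entailment consists of a constant-free regular sentence $\Psi$ and an integer $k$ such that:

- $Q\vee\Psi$ is invariant under $\mathcal R$;
- some model $U$ of $(\mathcal F,\mathcal R_0)$ of treewidth at most $k$ falsifies $Q\vee\Psi$.

Both conditions are decidable, by Lemma 2 and Courcelle's theorem. It suffices to show that a certificate exists iff $Q$ is not entailed.

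Given a certificate, chase $U$ with $\mathcal R$. The result still satisfies $\mathcal R_0$, since no new atom can match a body atom of $\mathcal R_0$. A match of $Q$ in the result would arise from a finite part of $U$ by finitely many rule applications. Invariance would then give $U\models Q\vee\Psi$, a contradiction. So $Q$ is not entailed.

Conversely, let $M$ be a model of $(\mathcal F,\mathcal R_0\cup\mathcal R)$ that falsifies $Q$. Take the sentence $\Psi$ of Theorem 2 for $\mathcal R$ and $Q$. It is constant-free and is implied by $Q$. It is invariant, because a rule application does not change whether $Q$ is entailed.

Let $U$ be a model of $(\mathcal F,\mathcal R_0)$ of finite treewidth that satisfies only entailed CQs. If $U\models\Psi$, some unfolding of $\Psi$ is entailed, and so it holds in a finite part $I$ of $M$. Then $I,\mathcal R\models Q$ and $M\models Q$, a contradiction. Hence $\Psi$ and the treewidth of $U$ form a certificate. ∎

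**Theorem 4.** *UCRPQ entailment over linear+trans KBs, and over hereditary KBs, is NL-complete in data complexity.*

*Proof.* For fixed $\mathcal R$ and $Q$, Theorem 2 gives a fixed regular sentence. It is evaluated in NL by guessing witnesses and paths one element at a time. For hardness, one transitivity rule and the query $p(c,d)$ express directed reachability, as noted in [3]. ∎

## 8 Conclusion

For constant-free linear rules with transitivity, UCRPQ entailment is decidable and has the data complexity of graph reachability. The same holds for hereditary rule sets. One level of nested tests makes the linear+trans problem undecidable.

Our proof does not compute the rewriting and gives no upper bound on combined complexity. In view of the lower bound in [9], the ExpTime bound of [3] cannot carry over. We leave open the exact combined complexity for path queries, as well as entailment over finite models.

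## Appendix

### Proof of Proposition 1

Call the rules $a\Rightarrow u$ splits and the other rules merges. No rule involves the empty word, so we may assume $\varepsilon\notin L$. Fix an automaton for $L$, and let $L_{qq'}$ be the set of words leading from $q$ to $q'$.

*A regular language contained in $desc(L)$.* For states $q,q'$ and a letter $b$, consider the pairs of words $(l,r)$ such that $l'br'\in desc(L_{qq'})$ for all subwords $l'$ of $l$ and $r'$ of $r$. By Lemma 1, they form a finite union of products $A\times B$ of nonempty subword-closed languages. Fix such a union, and call each resulting tuple $(q,A,b,B,q')$ a *block*. There are finitely many blocks.

For languages $B,A$ and states $q,q'$, put $Y=desc(BL_{qq'}A)$. Let $Z(B,q,q',A)$ consist of

- the empty word, if it belongs to $Y$;
- the words $zc$, with $c$ a letter, such that $z'c\in Y$ for every subword $z'$ of $z$.

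For each $c$, these words $z$ form a subword-closed language. So $Z(B,q,q',A)$ is a regular subset of $Y$.

Let $L'$ be the set of words $b_1z_1\cdots b_kz_k$, with $k\geq1$, for which there are blocks $(q_i,A_i,b_i,B_i,q_i')$ and a final state $q_{k+1}$ such that $q_1$ is initial and
$$z_i\in Z(B_i,q_i',q_{i+1},A_{i+1})\quad(1\le i\le k),\qquad\text{where }A_{k+1}=\{\varepsilon\}.$$
This language is regular, since an automaton can guess the blocks successively.

Given such a word, choose $r_i\in B_i$, $y_i\in L_{q_i'q_{i+1}}$ and $l_{i+1}\in A_{i+1}$ with $r_iy_il_{i+1}\Rightarrow^*z_i$. Put $l_1=\varepsilon$, and choose $x_i\in L_{q_iq_i'}$ with $x_i\Rightarrow^*l_ib_ir_i$. Then $x_1y_1\cdots x_ky_k$ belongs to $L$ and derives the given word. Hence $L'\subseteq desc(L)$. We now prove the converse.

*Ancestors.* Take a derivation $v=v_0\Rightarrow\dots\Rightarrow v_n=w$ with $v\in L$. In one rewriting, each position of the replaced factor is a *parent* of each position of the replacing factor, and every other position is the parent of its copy. Iterating defines *ancestors*. Every position of $v_t$ has an ancestor in $v$ and a descendant in $w$.

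By induction, the ancestors in $v_t$ of a position $j$ of $w$ form an interval, and both ends of this interval are nondecreasing in $j$. Let $I(j)$ be the interval in $v$. We use the following observation.

> $(*)$ If $W$ is a set of positions of $w$ and $V$ is the set of their ancestors in $v$, then the subword of $v$ on $V$ derives the subword of $w$ on $W$.

It suffices to check this for one rewriting. If no position of the replacing factor is selected, the two subwords are equal. If the result of a merge is selected, we apply the same merge. If part of the result of a split is selected, we apply the split to that subword.

*Cutting the derivation.* Put $g_1=1$. As long as possible, let $g_{i+1}$ be the least $j>g_i$ such that $I(j)$ is disjoint from $I(g_i)$. This gives positions $g_1<\dots<g_k$ whose intervals are disjoint and ordered from left to right. Write
$$v=x_1y_1\cdots x_ky_k,\qquad w=b_1z_1\cdots b_kz_k,$$
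where $x_i$ occupies $I(g_i)$ and $b_i$ is the letter at $g_i$.

Each $v_t$ likewise factors as $X_1Y_1\cdots X_kY_k$, where the nonempty factor $X_i$ consists of the ancestors of $g_i$. These factors are disjoint, since a common position would have an ancestor in two of the intervals $I(g_i)$.

A merge takes place within one $X_i$ or one $Y_i$, because all merged positions have the same descendants. A split of a letter of $Y_i$ stays in $Y_i$. A split of a letter of $X_i$ leaves at least one child in $X_i$. Its other children are *emitted*: they are appended to $Y_{i-1}$ or prepended to $Y_i$.

Let $l_i$ be the concatenation of the words that $X_i$ emits to the left, earliest first. Let $r_i$ be the concatenation of those it emits to the right, latest first. We have $l_1=\varepsilon$, and we put $l_{k+1}=\varepsilon$. Performing the rewritings of each factor separately gives
$$x_i\Rightarrow^*l_ib_ir_i\qquad\text{and}\qquad r_iy_il_{i+1}\Rightarrow^*z_i.$$
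Fix an accepting run on $v$, in which $x_i$ leads from $q_i$ to $q_i'$ and $y_i$ leads from $q_i'$ to $q_{i+1}$.

In the first derivation, all positions of $x_i$ are ancestors of $b_i$. By $(*)$, $x_i$ derives $l'b_ir'$ for all subwords $l'$ of $l_i$ and $r'$ of $r_i$. So some block $(q_i,A_i,b_i,B_i,q_i')$ has $l_i\in A_i$ and $r_i\in B_i$.

It remains to show that $z_i\in Z(B_i,q_i',q_{i+1},A_{i+1})$. This is immediate if $z_i=\varepsilon$. Otherwise write $z_i=zc$, and let $j$ be the position of this last letter in $w$. By the choice of the $g_i$, the interval $I(j)$ meets $I(g_i)$, so it begins before $y_i$. Every position of $y_i$ has a descendant in $z_i$, so by monotonicity it is not to the right of $I(j)$. Thus all positions of $y_i$ are ancestors of $j$.

Now apply $(*)$ to the second derivation. For each subword $z'$ of $z$, it gives $r'y_il'\Rightarrow^*z'c$ for some subwords $r'$ of $r_i$ and $l'$ of $l_{i+1}$. Since $r'\in B_i$ and $l'\in A_{i+1}$, the claim follows. Hence $w\in L'$. ∎

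### Proof of Proposition 2

Let $\mu$ be a match of a valid network $C$ in $K'$, and fix a witnessing path for each edge.

**Shortcut step.** Expanding the new edges along a path rewrites its label by splits. Members of $\mathcal L$ are closed under $\Rightarrow$, so all long edges are satisfied in $K$.

Replace each short edge $a(z,z')$ that is mapped to a new edge by a path of short edges spelling $u$, where $a\Rightarrow u$ is the corresponding split. The resulting network matches $K$ and satisfies (N1)–(N3).

Consider a lax match of it in the graph of a model. The images of $z$ and $z'$ are joined by a path labelled by a subword $u'$ of $u$. If $u'$ is nonempty, it implies $a$. If $u'$ is empty, the two images are equal, and the first and last replacement edges are loose. Then neither $z$ nor $z'$ is an anchor, so the original edge is loose. We obtain a lax match of $C$, which proves (N4).

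**Graft.** Let $K'=K\cup\phi(gr(G_a))$, grafted at $a(s,t)$. Call the vertices of $K$ *old*. We first note:

> $(\dagger)$ If $K'$ has a $w$-path between two old vertices, then $K$ has a $w'$-path between them with $w\Rightarrow^*w'$.

To see this, cut the path at its old vertices. Each segment is an edge of $K$ or the image of a nonempty path of $gr(G_a)$ between ports. Now $G_a$ maps into every model at every $a$-edge. So the label of a segment of the second kind merges to $a$, $a^-$, $\langle a\rangle$ or $\langle a^-\rangle$, according to its two ports. The corresponding edge is in $K$.

Call a variable *inner* if its image is fresh, and *outer* otherwise. We transform $C$ in two stages.

*Cutting long edges.* A long edge is *swallowed* if its path has no old vertex. For any other long edge $X(z,z')$, write the label of its path as $uwv$, where $w$ runs from the first old vertex to the last. Replace the edge by
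$$u(z,z_1),\qquad (u^{-1}Xv^{-1})(z_1,z_2),\qquad v(z_2,z'),$$
with new outer variables $z_1,z_2$ mapped to those two vertices. If $z$ is outer, then $u$ is empty, and we omit the first atom and take $z_1=z$. We treat $z'$ in the same way. The atoms labelled $u$ and $v$ are *stubs*. The middle atom is a long edge, and it is satisfied in $K$ by $(\dagger)$.

*Replacing pieces.* An edge is *consumed* if it is a stub, a swallowed edge, or a short edge whose image is not in $K$. Every edge at an inner variable is consumed. The path of a consumed edge is the $\phi$-image of a path of $gr(G_a)$. Fix such a lift. It assigns a port to each outer end of the edge.

Following the idea of piece-unifiers [13], group the consumed edges into *pieces*, the classes of the equivalence relation generated by sharing an inner variable. For each piece $P$:

1. delete its edges and its inner variables;
2. add new variables $x_P,y_P$ and the short edge $a(x_P,y_P)$;
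3. identify each outer end of an edge of $P$ with $x_P$ or $y_P$, according to its port;
4. mark $x_P$ if $P$ contained a swallowed edge or a marked inner variable.

Marks are kept under identification. Let $C'$ be the result. It matches $K$, by $\mu$ together with $x_P\mapsto s$ and $y_P\mapsto t$. Two facts follow from the construction.

- (i) Outer anchors of $C$ remain anchors in $C'$.
- (ii) If $P$ contains a stub, a swallowed edge, or an edge incident to an anchor of $C$, then $x_P$ or $y_P$ is an anchor in $C'$.

For (ii), note that the outer end of a stub is an end of a long edge. Moreover, an inner anchor is marked, or is incident to a stub or swallowed edge of its piece.

We check that $C'$ is valid.

(N1) Each new mark replaces a deleted long edge or a deleted mark.

(N2) Each component stays connected, and it keeps an anchor by (i) and (ii).

(N3) Cutting only subdivides edges, which preserves the difference in (N3). Suppose a piece has $e$ edges, $i$ inner variables and $o$ outer ends of edges. It remains connected when these ends are regarded as distinct vertices, so $e\ge i+o-1$. Each of the $o$ identifications removes at most one variable. Hence replacing the piece changes the difference by at most $(1-e)-(2-i-o)\le0$.

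(N4) Let $\nu$ be a lax match of $C'$ in $gr(M)$, where $M$ is a model. It assigns values to the outer variables. By (i), a surviving edge that is loose in $C'$ is loose in $C$. For each piece $P$, there are two cases.

- Suppose that $a(\nu(x_P),\nu(y_P))$ is an edge of $gr(M)$. Take a homomorphism $h:G_a\to M$ sending the ports to these two values, and send each inner variable $z$ of $P$ to $h(\phi^{-1}(\mu(z)))$. The images of the lifts satisfy all edges of $P$.
- Otherwise, $a(x_P,y_P)$ is loose and $\nu(x_P)=\nu(y_P)$. By (ii), $P$ consists only of loose edges of $C$. Send its inner variables to this common value.

Finally, each cut edge is satisfied, because $u\,(u^{-1}Xv^{-1})\,v\subseteq X$. So $C$ has a lax match in $gr(M)$, and $M\models Q$. ∎

### Proof of Proposition 3

*Pruning.* Call a variable of degree one that is not an anchor a *tip*. Apply the following operations to a valid network for as long as possible:

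- delete a tip and its edge if that edge is loose;
- if two tips are attached to the same variable by the same letter, read towards the tip, delete one of them and its edge.

Matches restrict to the smaller network. Lax matches of the smaller network extend to the larger one, by giving the deleted tip the value of its neighbour or of its twin. Conditions (N1)–(N3) are also preserved. So it suffices to consider pruned valid networks.

*Frames.* Such a network has at most $2m$ anchors and at most $2m|\Gamma|$ tips. By (N3), $\sum_z(\deg z-2)\le2m$. Therefore
$$\sum_{\deg z\geq3}(\deg z-2)\le 4m+2m|\Gamma|.$$
Call a variable *principal* if it is an anchor, is adjacent to an anchor, or has degree other than two. The number of principal variables and their degrees are bounded in terms of $m$ and $|\Gamma|$.

By (N2), every component contains a principal variable. So the edges are partitioned into boundedly many paths, possibly closed, with principal ends and non-principal interior. An edge that is not loose forms such a path by itself.

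Orient each of the other paths and replace it by one unlabelled edge, called a *slot*. The result is the *frame* of the network. Since $\Gamma$ and $\mathcal L$ are finite, there are finitely many frames up to renaming.

*The query $\Phi$.* Let $\Theta$ be a frame with $k$ slots. Write $\Theta[A_1,\dots,A_k]$ for the CRPQ that labels the slots by the languages $A_1,\dots,A_k$. Let $D_\Theta$ be the set of tuples $(w_1,\dots,w_k)$ such that, for all subwords $w_i'$ of $w_i$, every model $M$ of $\mathcal R$ with $gr(M)\models\Theta[\{w_1'\},\dots,\{w_k'\}]$ satisfies $Q$.

This set is closed under componentwise subwords. By Lemma 1, it is a finite union of products $A_1\times\dots\times A_k$ of regular languages. Let $\Phi$ be the disjunction of the queries $\Theta[A_1,\dots,A_k]$, over all frames and all these products. Property (b) holds by definition.

For (a), take a pruned valid network with frame $\Theta$, whose slots replace paths spelling $w_1,\dots,w_k$. If each $w_i'$ is a subword of $w_i$, every match of $\Theta[\{w_1'\},\dots,\{w_k'\}]$ extends to a lax match of the network. By (N4), $(w_1,\dots,w_k)\in D_\Theta$. So every graph matched by the network satisfies $\Phi$. ∎

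### Proof of Proposition 4

In both cases, we build instances $J_0\subseteq J_1\subseteq\cdots$ whose union is a model of $(\mathcal F,\mathcal R)$, such that each $gr(J_n)$ is reached from $K_{\mathcal F}$ in finitely many steps. This suffices for the second claim, since a match of $Q$ in the union lies in some $J_n$.

**Hereditary rule sets.** The first claim is trivial. Put $J_0=\bigcup_\alpha G_\alpha$, which satisfies the linear rules. Here each edge of the graph of an instance is witnessed by a single atom, so $gr(J_0)=K_{\mathcal F}$.

Given $J_n$, choose a chain rule $u\sqsubseteq r$ and a $u$-path from $s$ to $t$. Let $b$ and $c$ be the first and last letters of $u$. By heredity,
$$r\Rightarrow u,\qquad\langle r\rangle\Rightarrow\langle b\rangle,\qquad\langle r^-\rangle\Rightarrow\langle c^-\rangle$$
are splits. A shortcut step therefore supplies the three edges needed for a graft at $r(s,t)$. The graft yields $gr(J_{n+1})$, where $J_{n+1}=J_n\cup\phi(G_r)$.

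The instance $\phi(G_r)$ satisfies the linear rules even if $s=t$. Indeed, their bodies have no repeated variable, so every match of a body lifts to $G_r$. If the choices are made fairly, the union also satisfies all chain rules.

**Linear+trans rule sets.** Now a body may repeat a variable, so we must control the loops $p(c,c)$ that transitivity creates. We need two lemmas. The first restates, in the form we need, the description of transitive atoms by patterns in [3].

For $\pi\in T$, let $E_\pi(I)$ be the set of pairs $(c,d)$ such that some single atom $\alpha\in I$ contains $c$ and $d$ and has $\alpha,\mathcal R\models\pi(c,d)$.

**Lemma 3.** *For terms $c,d$ of $I$, we have $I,\mathcal R\models\pi(c,d)$ iff*

- *$(c,d)\in E_\pi(I)^+$, or*
- *$c=d$ and $(c,c)\in E_S(I)^+$ for some $S\in T$ with $S(c,c),\mathcal R\models\pi(c,c)$.*

*Proof.* The condition is clearly sufficient. An entailed atom is produced by finitely many rule applications, after which the condition holds. So it suffices to show that one application, from $I$ to $I'$, cannot make the condition become true for terms of $I$.

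Suppose that a linear rule is applied to $\alpha$. Take an $E_\pi(I')$-path between terms of $I$, and cut it at the terms of $I$. A segment that is not a pair of $E_\pi(I)$ is entailed by the new atoms, and its ends are terms of $\alpha$. Then $\alpha$ entails the $\pi$-atom between these ends. So no relation $E_\pi^+$ changes on the terms of $I$.

Suppose that $S(s,t)$ is derived from $S(s,e)$ and $S(e,t)$. If $s\ne t$, instantiating the consequences of $S(s,t)$ on the two premises shows that each new pair of $E_\pi$ was already in $E_\pi(I)^+$.

If $s=t$, a relation $E_\pi^+$ can gain only the pair $(s,s)$, and only when $S(s,s)$ entails $\pi(s,s)$. Since $(s,s)\in E_S(I)^+$, the second alternative already held for $\pi(s,s)$ and for every transitive loop at $s$ that it entails. ∎

By instantiation, $E_\pi(\mathcal F)$ is defined by the finite disjunction of the formulas $\exists\vec z\,(\alpha(\vec z)\wedge s=z_i\wedge t=z_j)$ with $\alpha,\mathcal R\models\pi(z_i,z_j)$, where $\alpha$ ranges over atoms up to renaming. Lemma 3 thus gives the first claim of the proposition.

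Call an instance *closed* if it contains every transitive atom over its terms that it entails with $\mathcal R$. Models of $\mathcal R$ are closed, and so is $\mathcal F^*$. By Lemma 3, an instance is closed as soon as it satisfies the transitivity rules and contains, for each of its atoms $\alpha$, the transitive atoms over the terms of $\alpha$ that $\alpha$ entails.

**Lemma 4.** *Let $J$ be closed, and let $(G_i)$ be models of $\mathcal R$, any two of which share only terms of $J$. Call $J$ and the $G_i$ the parts, and call the terms that $G_i$ shares with $J$ its ports. Assume:*

- *(C1) every transitive atom of $G_i$ over its ports is in $J$;*
- *(C2) if $s\ne t$ are ports of $G_i$, $\pi\in T$, $\pi(s,t)\in G_i$ and $\pi(t,s)\in J$, then $\pi(t,s)\in G_i$.*

*Let $J'$ be the closure of the union of the parts under the transitivity rules. Then every transitive loop of $J'$ lies in a part, $J'$ is closed, and $gr(J')$ is obtained from the union of the graphs of the parts by one shortcut step.*

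*Proof.* Every atom $\pi(c,d)\in J'$ with $\pi\in T$ comes from a $\pi$-path of atoms of the parts. If $c$ and $d$ are terms of $J$, cut this path at the terms of $J$. Each segment is an atom of $J$ or lies in one $G_i$. By (C1), it follows that $\pi(c,d)\in J$.

Next we show:

> $(\ddagger)$ If $\pi(c,d)$ lies in a part and $\pi(d,c)\in J'$, then $\pi(d,c)$ lies in the same part.

For the part $J$, this has just been proved. For $G_i$, take a $\pi$-path from $d$ to $c$ made of atoms of the parts. If it lies in $G_i$, we are done. Otherwise, let $s$ be the start of its first atom outside $G_i$, and let $t$ be the end of its last such atom. Both are ports, and $\pi(s,t)\in J$.

The path from $t$ to $c$, then to $d$, then to $s$ lies in $G_i$, so $\pi(t,s)\in G_i$. Hence $\pi(s,t)\in G_i$, by (C2) if $s\ne t$ and trivially if $s=t$. Transitivity in $G_i$ now gives $\pi(d,c)\in G_i$.

*Loops.* Let $\pi(c,c)\in J'$, and let $\pi(c,d)$ be the first atom of a path that yields it. Then $\pi(d,c)\in J'$. By $(\ddagger)$, both atoms lie in one part, which therefore contains $\pi(c,c)$.

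*Closedness.* Each part is closed, so it contains the required consequences of its own atoms. Any other atom of $J'$ is a transitive atom $S(c,d)$ with $c\ne d$. Its consequences over $\{c,d\}$ are obtained by instantiating them on the atoms of its path and applying transitivity. So they belong to $J'$.

*Edges.* An edge labelled by a non-transitive role already lies in the graph of a part. Let $a=S_\Pi$, and let $a(c,d)$ be an edge of $gr(J')$. This covers transitive roles, with $\Pi=\emptyset$. Take an $S$-path $c=c_0,\dots,c_k=d$ of atoms of the parts.

For $\pi\in\Pi$, the part containing $S(c_j,c_{j+1})$ also contains $\pi(c_j,c_{j+1})$, because $S\le\pi$. Going around the cycle through $\pi(d,c)$ gives $\pi(c_{j+1},c_j)\in J'$. By $(\ddagger)$, this atom lies in the same part. So each $a(c_j,c_{j+1})$ is an edge of the graph of a part.

In every model, $a$ denotes an intersection of transitive relations, so $a\Rightarrow a^k$ is a split. Thus $a(c,d)$ can be added by a shortcut step. Finally, the edge $\langle a\rangle(c,c)$ is already witnessed in a part, by $a(c_0,c_1)$. ∎

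We can now build the sequence. Apply Lemma 4 to $\mathcal F^*$ and the $G_\alpha$, and let $J_0$ be the result. Conditions (C1) and (C2) hold because $\mathcal F^*$ and $G_\alpha$ have the same transitive atoms over the terms of $\alpha$. Every edge of $gr(\mathcal F^*)$ is witnessed by atoms over the terms of one atom, so $gr(\mathcal F^*)\subseteq K_{\mathcal F}$. Hence one shortcut step leads from $K_{\mathcal F}$ to $gr(J_0)$.

Given the closed instance $J_n$, choose a transitive atom $S(s,t)\in J_n$ with $s\neq t$. If there is none, put $J_{n+1}=J_n$. Otherwise, let
$$\Pi=\{\pi\in T\mid S\le\pi\text{ and }\pi(t,s)\in J_n\},\qquad a=S_\Pi,$$
and let $G$ be a fresh copy of $G_a$ with ports $s,t$. Condition (C1) holds for $J_n$ and $G$, because $J_n$ is closed and contains the atoms from which $G$ is chased.

For (C2), it suffices to treat one order of the ports, since $T$ is closed under inverses. Suppose that $\pi(s,t)\in G$ and $\pi(t,s)\in J_n$. By Lemma 3, applied to the two-term instance from which $G$ is chased, one atom of that instance entails $\pi(s,t)$.

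- If this atom is $S(s,t)$, then $S\le\pi$. So $\pi\in\Pi$ and $\pi(t,s)\in G$.
- If it is $\pi'(t,s)$ with $\pi'\in\Pi$, then $\pi'(s,t)$ entails $\pi(t,s)$ by instantiation. As $S\le\pi'$, we have $\pi'(s,t)\in G$, and again $\pi(t,s)\in G$.

Let $J_{n+1}$ be the instance that Lemma 4 gives for $J_n$ and $G$. Its graph is obtained from $gr(J_n)$ by a graft followed by a shortcut step.

By Lemma 4 and induction, every atom of $J_n$ either lies in one of the models glued so far or is a transitive atom with two distinct terms. The instances are countable, so we can arrange that every atom of the second kind is eventually chosen. Then every atom of $\bigcup_nJ_n$ lies in a sub-instance that is a model of $\mathcal R$, so the union satisfies the linear rules. It satisfies the transitivity rules because each $J_n$ does. ∎
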